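# Algorithmic Subsampling under Two-Way Clustering Is Gaussian up to Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernoulli subsampling makes averages of two-way clustered data asymptotically normal, even under degeneracy. We determine what it does to the whole statistical experiment. The array may depend on its row and column effects through a general positive continuous kernel on compact spaces, and each cluster contributes a bounded expected number of cells. We add an arbitrarily small supplement of cells, chosen by a rule that does not depend on the model. Every limit experiment is then a Gaussian shift observed up to the action of the compact symmetry group of the kernel. No additivity, log-concavity, correlation decay or finiteness of the set of types is assumed. We obtain a necessary and sufficient condition for local asymptotic normality and an information bound for means. We also show that non-Gaussian degeneracy, although absent from subsample averages, can reappear in the likelihood.

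## 1 Introduction

Chiang, Li and Sasaki (2021) propose to retain each cell of an $N\times M$ array with probability $p=c\min\{N,M\}/(NM)$. They show that the resulting averages are asymptotically normal whether or not the array is degenerate, and they point out that this costs efficiency. Two questions remain. How much information does the subsample contain? Has the non-Gaussian degeneracy left the statistical problem, or only the averages?

Both are questions about the limit experiment. The difficulty is that a typical cluster is observed only a bounded number of times, so its effect cannot be estimated consistently. For large $c$, the sampled cells also connect most clusters to one another. The likelihood is then the partition function of a spin system on a sparse random graph, which may have long-range order and phase transitions.

We show that the limit nevertheless has a universal form. Let $\mathbb G$ be the group of relabelings of the effects that leave the model unchanged. After an arbitrarily small supplement to the subsample, the likelihood ratio in a direction $s$ converges along subsequences to
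$$
\int_{\mathbb G}\exp\{X(s\circ g)-I(s)/2\}\,dg,
$$
where $X$ is a linear Gaussian process with variance $I$. Symmetry is therefore the only obstruction to local asymptotic normality (LAN). When the marginal law of a cell identifies each of its two effects, the supplement is unnecessary for all but countably many $c$.

The proof has three parts.

1. If a small fraction of the effects is revealed, the complete-data score is conditionally Gaussian. Its conditional variance is governed by a linear equation that may have many solutions, but a reciprocity identity shows that they all give the same variance.
2. Sufficiently rich noisy signals can replace the revealed effects.
3. The supplement produces such signals, up to one unknown element of $\mathbb G$.

**Relation to the Literature:** Menzel (2021) establishes the non-Gaussian limits of full-array means. Hounyo, Lin, Song and Wang (2026) study the cost of uniformly exact intervals for these means. For crossed random effects, Jiang (2013) proves consistency of maximum likelihood, and Bellio, Ghosh, Owen and Varin (2025) prove consistency of a composite likelihood estimator in sparse designs. The distribution theory of Lyu, Sisson and Welsh (2024) and Jiang (2025), like that of Bickel, Choi, Chang and Zhang (2013) for block models, lets the number of observations per cluster diverge. Le Cam and Yang (1988) study when LAN survives a loss of information. At bounded degree, Mossel, Sly and Sohn (2024) relate testing to recovery in planted models. We know of no earlier description of the local limit experiments in our setting.

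Several of our tools are borrowed. Revealing random coordinates is the pinning method of Montanari (2008) and Coja-Oghlan, Krzakala, Perkins and Zdeborová (2018). Our concentration step for posterior marginals is a variant of Barbier and Panchenko (2022). Deleting a vertex is the cavity method (Mézard and Montanari, 2009), and the symmetric form in our reciprocity identity is a Bethe Hessian. Lemma 2 combines the idea of Ehrling's compactness lemma with a comparison in the style of Aizenman and Grimmett (1991). Lemma 3 adapts Lovász and Szegedy (2015). Lemma 4 uses the Bernoulli factory idea (Keane and O'Brien, 1994) and the Poisson product estimator (see Beskos et al., 2006).

**Organization:** Section 2 states the model and the main results. Section 3 treats means, Section 4 treats a nonseparable design, and Section 5 concludes. The proofs are in the appendix.

## 2 The Subsampling Experiment

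Let $n=\min\{N,M\}$ and $\bar n=N+M$. Suppose that $n/N\to\lambda_1>0$ and $n/M\to\lambda_2>0$. Fix $c>0$, and let $Z_{ij}$ be i.i.d. Bernoulli$(p)$ with $p=cn/(NM)$, independent of the array. The *plain subsample* is $\mathcal F=\sigma(Z_{ij},Z_{ij}W_{ij}:i\le N,j\le M)$.

### 2.1 The Model and Its Symmetries

**Assumption 1 (Sampling).** The effects $\alpha_i\sim\pi_1$ and $\beta_j\sim\pi_2$ are all independent. Given the effects, the random vectors $W_{ij}$ are independent, with densities $\psi(\cdot|\alpha_i,\beta_j)$ relative to a probability measure $\nu$.

This is the Aldous–Hoover representation with a dominated kernel.

**Assumption 2 (Kernel).**

(i) $\pi_1$ and $\pi_2$ have full support on compact metric spaces $\mathcal S_1$ and $\mathcal S_2$.

(ii) For each $w$, $\psi(w|a,b)$ is positive and continuous in $(a,b)$. Moreover, $E[\{\log^+\psi(W_{11}|\alpha_1,\beta_1)\}^2]<\infty$.

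(iii) If $a\ne a'$, the laws $\psi(\cdot|a,b)$ and $\psi(\cdot|a',b)$ differ for some $b$. The same holds with rows and columns interchanged.

Part (iii) only says that duplicate values of an effect have been merged. The spaces may be infinite-dimensional, and the array may be degenerate.

A *symmetry* is a pair $g=(g_1,g_2)$ of measure-preserving homeomorphisms of $\mathcal S_1$ and $\mathcal S_2$ such that $\psi(\cdot|g_1a,g_2b)=\psi(\cdot|a,b)$ as laws. The symmetries form a compact group $\mathbb G$ by Lemma 3. We write $dg$ for its Haar probability measure.

A *score* is a triple $s=(s_0(w,a,b),s_1(a),s_2(b))$ of square-integrable functions with $Es_1=Es_2=0$ and $E[s_0|\alpha_1,\beta_1]=0$. Put
$$
S(s)=\frac1{\sqrt n}\Big\{\sum_is_1(\alpha_i)+\sum_js_2(\beta_j)+\sum_{i,j}Z_{ij}s_0(W_{ij},\alpha_i,\beta_j)\Big\},
$$
$$
J(s)=\lambda_1^{-1}Es_1^2+\lambda_2^{-1}Es_2^2+cEs_0^2 .
$$
The score $s\circ g$ is obtained by applying $g$ to the effects.

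A *local alternative with score $s$* is the model at $\theta=n^{-1/2}$ on a path $(\pi_{1,\theta},\pi_{2,\theta},\psi_\theta)$ through the true model. We require $\pi_{1,\theta}$, $\pi_{2,\theta}$ and $\pi_1\otimes\pi_2\otimes\psi_\theta$ to be differentiable in quadratic mean at $\theta=0$, with scores $s_1$, $s_2$ and $s_0$.

### 2.2 The Supplement

We view rows and columns as vertices and sampled cells as edges. A positive fraction of the vertices is isolated. For small $\gamma>0$, proceed as follows.

1. Set aside the first $\lceil2\gamma\bar n\rceil$ isolated rows and as many isolated columns. These form the *reserve*.
2. Put each vertex in a set $Q_\gamma$ independently with probability $\gamma$. Members of $Q_\gamma$ outside the reserve are *targets*. Give each target $v$ an independent size $K_v$ with $P(K_v=k)\propto k^{-4}$, $k\ge1$.
3. Designate $\max_vK_v$ reserve rows and as many reserve columns as *anchors*.
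4. For each target $v$, take $K_v$ unused reserve rows and $K_v$ unused reserve columns. Read the complete subtable spanned by these vertices, by $v$, and by the first $K_v$ anchor rows and columns. We call it the *block* of $v$.

If there are too few vertices, omit the supplement. This event has vanishing probability. Since $EK_v^2<\infty$, the expected number of extra cells is $O(\gamma n)$. The rule uses neither the model nor the observed values.

Let $\mathcal D_\gamma$ denote the enlarged data. Let $L_\gamma(s)$ be the likelihood ratio, based on $\mathcal D_\gamma$, of a local alternative with score $s$. We write $L_0(s)$ for the ratio based on $\mathcal F$.

### 2.3 The Limit Experiment

**Theorem 1 (Gaussian Shift up to Symmetry).** *Suppose that Assumptions 1 and 2 hold, and fix any $c>0$. Every subsequence has a further subsequence and a $\mathbb G$-invariant quadratic form $0\le I\le J$ with the following property. As $n\to\infty$ and then $\gamma\to0$, jointly for any finite number of scores,*
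$$
L_\gamma(s)\xrightarrow{d}\int_{\mathbb G}\exp\{X(s\circ g)-I(s)/2\}\,dg. \tag{2.1}
$$
*Here $X$ is the centered Gaussian process that is linear in $s$ and has $EX(s)^2=I(s)$.*

Appendix A.1 gives the proof. To interpret (2.1), draw a Gaussian process with covariance $I(\cdot,\cdot)$ and mean $I(s,\cdot)$. Apply a uniformly random symmetry to it, and report only the result. The right side of (2.1) is the likelihood ratio of that experiment.

One may equivalently let $\gamma=\gamma_n\to0$ slowly, so that the supplement has $o(n)$ cells. The permissible rate may depend on the model. Subsequences are needed because we do not prove that $I$ is unique.

**Corollary 1 (Criterion for LAN).** *The limit experiment indexed by $\{\theta s:\theta\in\mathbb R\}$ is a Gaussian shift in $\theta$ if and only if*
$$
I(s\circ g-s)=0\quad\text{for all }g\in\mathbb G. \tag{2.2}
$$
*This holds for every $s$ if $\mathbb G$ is trivial or if $c^2\lambda_1\lambda_2\le1$.*

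### 2.4 The Plain Subsample

**Theorem 2 (LAN without the Supplement).** *Suppose in addition that the maps $a\mapsto\int\psi(\cdot|a,b)\pi_2(db)$ and $b\mapsto\int\psi(\cdot|a,b)\pi_1(da)$ are one-to-one. Every subsequence has a further subsequence along which, for all $c$ outside a countable set and all scores $s$,*
$$
\log L_0(s)=T_0(s)-I_c(s)/2+o_P(1),\qquad T_0(s):=E[S(s)|\mathcal F]\xrightarrow{d}N(0,I_c(s)),
$$
*where $I_c(s)=\lim ET_0(s)^2$.*

Corollary 1 and Theorem 2 are proved in Appendices A.2 and A.3.

## 3 Application to the Estimation of Means

Let $\mu=Ef(W_{11})$ with $Ef(W_{11})^2<\infty$, and put
$$
\Gamma_A=\lambda_1\operatorname{Var}(E[f|\alpha_1])+\lambda_2\operatorname{Var}(E[f|\beta_1]).
$$
The subsample mean of Chiang, Li and Sasaki has asymptotic variance $\Gamma_A+\operatorname{Var}(f)/c$.

Call a score *smooth* if it is bounded and continuous in the effects. Smooth scores are dense. An estimator is *regular* if its error, multiplied by $\sqrt n$, has the same limit law under all local alternatives that multiply $\pi_1,\pi_2,\psi$ by $1+\theta s_1,1+\theta s_2,1+\theta s_0$ with $s$ smooth. Define
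$$
\dot\mu(s)=E[f\cdot(s_0+s_1+s_2)],\qquad V^*=\sup_s\dot\mu(s)^2/I(s),
$$
with $0/0=0$.

**Corollary 2 (Information Bound).** *Under Assumptions 1 and 2, the limit law of any regular estimator based on the plain subsample has variance at least $V^*$. Moreover,*
$$
\Gamma_A+c^{-1}E\operatorname{Var}(f|\alpha_1,\beta_1)\le V^*\le\Gamma_A+c^{-1}\operatorname{Var}(f),
$$
*and the second inequality is strict if $\Gamma_A>0$.*

We do not claim that $V^*$ can be attained without knowledge of the kernel.

## 4 Application to a Nonseparable Design

Let $W_{ij}=\alpha_i^T\beta_j+\varepsilon_{ij}$, with standard normal errors and effects uniform on the unit sphere of $\mathbb R^r$, $r\ge1$. This is a bounded-factor version of Design 4 of Chiang, Li and Sasaki. Here $\mathbb G=O(r)$. Consider alternatives that tilt the row effects, with scores $s^h=(0,h^Ta,0)$.

**Proposition 1.** *The limit experiment consists of observing the norm of a normal vector in $\mathbb R^r$ with mean $\sqrt\kappa\,h$ and identity covariance. We have $\kappa=0$ if $c^2\lambda_1\lambda_2\le1$, and $\kappa>0$ for all sufficiently large $c$.*

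Thus subsample averages are Gaussian at every $c$, while for large $c$ the limit experiment is a noncentral chi-square family. The results of Sections 3 and 4 are proved in Appendix C.

## 5 Conclusion

With a negligible supplement, algorithmic subsampling yields a Gaussian experiment up to the symmetries of the array. We leave open the uniqueness of $I$, the limit of the plain subsample at general degenerate kernels, and the attainability of $V^*$. Unbounded effects and more than two cluster dimensions are also not covered.

# Appendix

We write $\|\cdot\|$ for the $L^2$ norm and $C$ for constants that do not depend on $n$. Rows have type $t=1$ and columns have type $t=2$. The effect of vertex $v$ is $\sigma_v\in\mathcal S=\mathcal S_1\sqcup\mathcal S_2$, and the value in a sampled cell is its *mark*. Design variables, such as the graph and random sets or lists of vertices, are always treated as known. For a random variable $\Phi$, put
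$$
\mathsf a(\Phi;\mathcal K)=\|E[\Phi|\mathcal K]\|^2 .
$$
We write $A\approx B$ if $\lim_{\gamma\to0}\limsup_nE|A-B|=0$.

To *pin* a vertex is to reveal its effect. Take the sets $Q_\gamma$ to be nested, and let $\mathcal H_\gamma$ be $\mathcal F$ with $Q_\gamma$ pinned. Let $\mathcal P_\ell$ be $\mathcal F$ with the first $\ell$ entries of an i.i.d. uniform list of vertices pinned. We couple the list with the $Q_\gamma$ through a common random ordering. For small $\epsilon$, its first $\epsilon\bar n$ entries then lie between $Q_{\epsilon/2}$ and $Q_{2\epsilon}$ with probability tending to one.

Let $y$ list the neighbors of $v$ in random order, let $y'$ be an independent i.i.d. list of length $D$, and let $d=\sup_n\bar np$. If $F\ge0$ may also depend on the system without the edges at $v$, then
$$
E[F(y);\deg v=D]\le\frac{d^D}{D!}EF(y'). \tag{A.0}
$$

## A Proofs of the Main Results

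### A.1 Proof of Theorem 1

*Step 1: Complete data.* For a square-integrable function $u_{ij}$ of $(W_{ij},\alpha_i,\beta_j)$, we have $\operatorname{Var}(\sum Z_{ij}u_{ij})\le CnEu_{11}^2$. Truncation then gives a law of large numbers for integrable functions. Given the graph and the effects, the edge terms of $S(s)$ are independent and centered. Lindeberg's theorem therefore gives $S(s)\to N(0,J(s))$.

Let $\Lambda$ be the likelihood ratio of the effects and the plain subsample together. With the facts just stated, the proof of Theorem 7.2 in van der Vaart (1998) gives
$$
\log\Lambda=S(s)-J(s)/2+o_P(1).
$$
In particular, $\Lambda$ is uniformly integrable and $E\Lambda\to1$.

The squared Hellinger distances between $\psi_\theta$ and $\psi$, summed over the extra cells, have expectation $O(\gamma)$. Drawing those cells from $\psi$ therefore changes the alternative by $\approx0$ in total variation. Hence
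$$
L_\gamma(s)\approx E[\Lambda|\mathcal D_\gamma]. \tag{A.1}
$$

*Step 2: Pinned data.* Put $\Phi=e^{\mathrm iS(s)}$ and $\bar\Phi=\int e^{\mathrm iS(s\circ g)}dg$. Choose a subsequence along which $\mathsf a(\cdot;\mathcal H_\gamma)$ converges for $S(s)$, $\Phi$ and $\bar\Phi$, for all rational $\gamma$ and all $s$. This is possible because the scores form a separable space and the three variables are uniformly Lipschitz in $s$ in $L^2$.

The limits are monotone in $\gamma$, so they converge as $\gamma\downarrow0$. Define
$$
T_\gamma(s)=E[S(s)|\mathcal H_\gamma],\qquad I(s)=\lim_{\gamma\to0}\lim_nET_\gamma(s)^2 .
$$
This is an invariant quadratic form bounded by $J$. By Pythagoras, conditioning any of the three variables on a $\sigma$-field between $\mathcal H_{\gamma/8}$ and $\mathcal H_\gamma$ gives the same result, up to an $L^2$ error that vanishes in the iterated limit. Lemma 1 with $\epsilon=\gamma/4$ thus yields
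$$
E[e^{\mathrm iS(s)}|\mathcal H_\gamma]\approx\exp\{\mathrm iT_\gamma(s)-(J(s)-I(s))/2\} \tag{A.2}
$$
for smooth $s$, and then for all $s$ by density. Taking expectations and using linearity shows that $T_\gamma$ converges to $X$ in finite-dimensional distributions.

*Step 3: Removing the pins.* Let $s$ be smooth. Obtain $\bar\Phi'$ from $\bar\Phi$ by deleting the terms of the reserve vertices, so that $\|\bar\Phi-\bar\Phi'\|\le C\sqrt\gamma$. Given $\mathcal H_\gamma$, the extra cells are independent of $\bar\Phi'$. Consequently,
$$
\|E[\bar\Phi'|\mathcal H_\gamma]-E[\bar\Phi'|\mathcal D_\gamma]\|^2=\mathsf a(\bar\Phi';\mathcal H_\gamma)-\mathsf a(\bar\Phi';\mathcal D_\gamma).
$$
Lemma 5 followed by Lemma 2 gives
$$
\liminf_n\mathsf a(\bar\Phi';\mathcal D_\gamma)\ge\lim_{\epsilon\to0}\lim_n\mathsf a(\bar\Phi;\mathcal H_\epsilon)-C\sqrt\gamma .
$$
It follows that $E[\bar\Phi|\mathcal D_\gamma]\approx E[\bar\Phi|\mathcal H_\gamma]$.

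Applying a symmetry to all effects preserves their joint law with the data. Hence $E[\Phi|\mathcal D_\gamma]=E[\bar\Phi|\mathcal D_\gamma]$. For the same reason, the error in (A.2) has the same law for every $s\circ g$. We conclude, for smooth $s$ and then for all $s$, that
$$
E[e^{\mathrm iS(s)}|\mathcal D_\gamma]\approx\int\exp\{\mathrm iT_\gamma(s\circ g)-(J(s)-I(s))/2\}\,dg. \tag{A.3}
$$

*Step 4: Likelihood ratios.* Let $F_A(x)=\min\{e^{x-J(s)/2},A\}$, and let $\tilde F_A$ be its convolution with $N(0,J(s)-I(s))$. Approximate $F_A$ on large intervals by uniformly bounded trigonometric polynomials. Tightness and (A.3), applied to multiples of $s$, give
$$
E[F_A(S(s))|\mathcal D_\gamma]\approx\int\tilde F_A(T_\gamma(s\circ g))\,dg .
$$
The function $\tilde F_A$ is bounded and Lipschitz, and $g\mapsto s\circ g$ is continuous in $L^2$. Approximation by finite sums shows that the right side converges in law to $\int\tilde F_A(X(s\circ g))dg$, jointly over finitely many scores.

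As $A\to\infty$, this limit increases to the right side of (2.1). By (A.1) and uniform integrability, the left side approximates $L_\gamma(s)$ in $L^1$. ∎

### A.2 Proof of Corollary 1

Under (2.2), the integrand in (2.1) does not depend on $g$.

Conversely, the log likelihood of a Gaussian shift has a nonrandom second derivative. For (2.1), that derivative at $\theta=0$ is $\operatorname{Var}_gX(s\circ g)-I(s)$. A nonnegative quadratic form in a Gaussian process is nonrandom only if it vanishes. Taking expectations and using continuity in $g$ gives (2.2).

Suppose that $c^2\lambda_1\lambda_2\le1$. By the branching process approximation, the size of the component of a given vertex is tight. Components without pins contribute nothing to $T_\gamma(s\circ g-s)$, because their posteriors are invariant. For smooth $s$, the remaining variance is at most $C/n$ times the expected number of vertices and edges in components with pins. This is $\approx0$. Density extends the conclusion to all $s$. ∎

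### A.3 Proof of Theorem 2

Couple the subsamples monotonically in $c$, and write $\mathcal F_c$ and $S_c$. Let $\Phi$ run over $S_q(s)$ and $e^{\mathrm iS_q(s)}$, for rational $q$ and $s$ in a countable dense set. By Helly's theorem, along a subsequence all the monotone functions $c\mapsto\mathsf a(\Phi;\mathcal F_c)$ converge.

Fix a common continuity point $c$ of the limits. Since $\|S_q(s)-S_c(s)\|^2\le C|q-c|$, the limit $I_c(s)$ exists for every $s$. For the same reason, $\Phi=e^{\mathrm iS_c(s)}$ satisfies
$$
\lim_{\delta\to0}\limsup_n\{\mathsf a(\Phi;\mathcal F_{c+\delta})-\mathsf a(\Phi;\mathcal F_c)\}=0. \tag{A.4}
$$

Now let $s$ be smooth. Consider the signal consisting of $k$ cells of a vertex with independent new partners. Conditional means of bounded functions of these signals, over all $k$, form an algebra of continuous functions. It separates points by hypothesis. By Stone–Weierstrass, the signal is adequate in the sense of Lemma 2 for some $k$.

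Call an edge added between $c$ and $c+\delta$ a *pendant* of $v$ if $v$ is not isolated at rate $c$ and the other endpoint has degree one at rate $c+\delta$. A second moment calculation shows that a positive fraction of the vertices of each type has at least $k$ pendants. Given the graph at rate $c$, this set is exchangeable among the nonisolated vertices of each type. For small $\gamma'$, it can therefore be coupled to contain the nonisolated members of $Q_{\gamma'}$, with probability tending to one. The marks of the pendants supply their signals.

Delete from $\Phi$ the terms of the partners used and of the isolated members of $Q_{\gamma'}$. This costs $O(\sqrt{\gamma'})$ in $L^2$ and makes the simulation exact on the coupling event. In the notation of Lemma 2,
$$
\mathsf a(\Phi;\mathcal Y_{\gamma'})\le\mathsf a(\Phi;\mathcal F_{c+\delta})+C\sqrt{\gamma'}+o(1).
$$
Lemma 2 and (A.4) now give $E[\Phi|\mathcal H_\gamma]\approx E[\Phi|\mathcal F_c]$. Since $\|S-\sin(xS)/x\|\le C|x|$, also $T_\gamma(s)\approx T_0(s)$.

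Thus (A.2) holds with $\mathcal F_c$, $T_0$ and $I_c$. Steps 1 and 4 above, without the integral over $\mathbb G$, complete the proof. ∎

## B Useful Lemmas

### B.1 A Conditional Central Limit Theorem

**Lemma 1.** *Let $s$ be smooth, $S=S(s)$ and $\epsilon>0$. Every subsequence has a further subsequence and integers $\ell\in[\epsilon\bar n,2\epsilon\bar n]$ such that $R=S-E[S|\mathcal P_\ell]$ satisfies*
$$
E[e^{\mathrm ixR}|\mathcal P_\ell]\xrightarrow{P}e^{-x^2V/2}\quad\text{for all real }x,\qquad V=\lim ER^2 .
$$

*Proof. Step 1: Choice of $\ell$.* Let $\mathbb F$ be a countable dense subset of the unit ball of $C(\mathcal S)$. Let $X_1,X_2,\dots$ enumerate the variables $e^{\mathrm ixS}$ with $x$ rational and the variables $f(\sigma_v)$ with $f\in\mathbb F$. Here $v$ is an independent uniform vertex.

The function $\ell\mapsto\sum_k2^{-k}\mathsf a(X_k;\mathcal P_\ell)$ is nondecreasing and bounded by one. The weak-type Hardy–Littlewood inequality, applied to its increments, gives an $\ell$ in the required range with
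$$
\|E[X_k|\mathcal P_{\ell+j}]-E[X_k|\mathcal P_{(\ell-j)^+}]\|^2\le C_kj/n\quad\text{for all }j,k\ge1. \tag{B.1}
$$
Pass to a subsequence along which the probability that a given vertex is pinned converges to some $\epsilon'$.

Write $\mathcal P=\mathcal P_\ell$ and $\langle\cdot\rangle=E[\cdot|\mathcal P]$. Let $m_v$ be the conditional law of $\sigma_v$ given $\mathcal P$, let $\xi_v=(m_v,\sigma_v)$, and let $\rho_n$ be the empirical law of the $m_v$.

*Step 2: The limit of $\rho_n$ is nonrandom.* Fix $f\in\mathbb F$, $0<\theta\le1/2$ and $\delta>0$. At each of the next $k=\lfloor\delta n\rfloor$ list entries $v$, toss a $\pm1$ coin with mean $\theta f(\sigma_v)$. Let $\Xi$ be minus the log probability of the outcomes given $\mathcal P$. Let $h(x)$ be the entropy of a coin with mean $x$.

The variable $\Xi$ is a sum of bounded one-step predictive losses. The conditional mean of each loss is $h$ evaluated at the predictive mean. Coins are less informative than pins, so (B.1) gives
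$$
\limsup_n\Big\|\Xi/k-\int h(\theta m(f))\,\rho_n(dm)\Big\|\le C\sqrt\delta. \tag{B.2}
$$

We next show that $\operatorname{Var}\Xi=O(n)$. Up to a constant, $\Xi$ is the difference of two log densities: that of the marks, and that of the marks and coins. Both are conditional on the design and the pinned effects, and are relative to products of $\nu$ and the uniform law.

Let $\mathcal Z$ be either density. It is a function of independent inputs: the effects, the cell indicators with their noise, the pin locations, and the coin locations with their noise. Resampling one input affects only observations at two or fewer vertices. A cell input has any effect with probability at most $2p$.

Let $\mathcal Z^-$ be the density after all $D$ observations at the affected vertices are deleted. It is unchanged by the resampling. The ratio $\mathcal Z/\mathcal Z^-$ is a predictive density relative to a probability measure. If $\Psi$ is the density of the deleted observations given all effects, then, given the design,
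$$
P(\mathcal Z/\mathcal Z^-<e^{-z})\le e^{-z},\qquad P(\mathcal Z/\mathcal Z^->e^z\Psi)\le e^{-z}.
$$
By Assumption 2(ii), $\log(\mathcal Z/\mathcal Z^-)$ has conditional second moment at most $C(1+D^2)$. The Efron–Stein inequality gives $\operatorname{Var}\log\mathcal Z=O(n)$.

By compactness, we may assume that $\rho_n$ converges in law to some $\rho$. Letting $\delta\to0$ in (B.2) shows that $\int h(\theta m(f))d\rho$ is nonrandom. Every even Taylor coefficient of $h$ is nonzero, so $\int m(f)^{2k}d\rho$ is nonrandom for all continuous $f$ and all $k$. Polarization, with some functions equal to one, gives all mixed moments. Hence $\rho$ is nonrandom.

Put $\mathsf Q(dm,d\sigma)=\rho(dm)m(d\sigma)$, and let $\mathsf Q_t$ be $\mathsf Q$ conditioned on type $t$.

*Step 3: Decorrelation.* Let $\varphi(m)$ be a finite product of terms $m(f')$ with $f'\in\mathbb F$. Call $F(\xi)$ *basic* if it equals $\varphi(m)$ or $\varphi(m)\{f(\sigma)-m(f)\}$ with $f\in\mathbb F$. In the second case, call it *centered*. Basic functions span a uniformly dense set of continuous functions. For centered $F$, we claim that
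$$
\bar F:=\bar n^{-1}\sum_vF(\xi_v)\quad\text{satisfies}\quad\|\bar F\|^2\le Cn^{-2/3}. \tag{B.3}
$$

Let $\Omega$ be the covariance matrix of $(f(\sigma_v))_v$ given $\mathcal P$. By (B.1) with $j=1$, we have $E\operatorname{tr}\Omega^2\le Cn$. Put $z_v=\varphi(m_v)$, and define $z'_v$ in the same way from $\mathcal P_{\ell-j}$. Then $E|z-z'|^2\le Cj$ and $|z-z'|^2\le Cn$. By Cauchy–Schwarz,
$$
E(z-z')^T\Omega(z-z')\le Cn\sqrt j .
$$
The last $j$ pins give a sample-mean estimator of $\sum_vz'_vf(\sigma_v)$ with mean squared error at most $Cn^2/j$. Therefore $Ez'^T\Omega z'\le Cn^2/j$. Since $\|\bar F\|^2=\bar n^{-2}Ez^T\Omega z$, the choice $j=\lfloor n^{2/3}\rfloor$ proves (B.3).

In particular, the empirical law of the $\xi_v$ converges in probability to $\mathsf Q$. Also, for an i.i.d. list $y=(y_1,\dots,y_D)$, (B.1) implies that the weak distance between the posterior of $\sigma_y$ and $\bigotimes_jm_{y_j}$ tends to zero in probability.

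*Step 4: The response is additive.* Fix a rational $x$ and $\mathcal P$-measurable variables $\chi=\chi_n$ with $|\chi|\le1$. Put
$$
\Theta=\sqrt n\,\chi\,(e^{\mathrm ixS}-\langle e^{\mathrm ixS}\rangle),\qquad U_y=\sqrt n\,(E[e^{\mathrm ixS}|\mathcal P,\sigma_y]-\langle e^{\mathrm ixS}\rangle).
$$
By (B.1), $\|U_y\|^2\le CD$. Along a further subsequence, the limit $\zeta=\mathrm ix\lim E[\chi e^{\mathrm ixS}]$ exists, and there is $u\in L^2(\mathsf Q)$ such that
$$
E[\Theta F(\xi_{y_1})]\to\mathsf Q(uF)\quad\text{for all continuous }F .
$$
Since $\langle\Theta\rangle=0$, we have $\int u(m,\sigma)m(d\sigma)=0$. We claim that, for continuous $F$ and independent $\xi_j\sim\mathsf Q$,
$$
E[\chi U_yF(\xi_{y_1},\dots,\xi_{y_D})]\to E\Big[F(\xi_1,\dots,\xi_D)\sum_ju(\xi_j)\Big]. \tag{B.4}
$$

By the bound on $U_y$, it suffices to take $F=\prod_jF_j(\xi_j)$ with each $F_j$ basic. The left side is then $E[\Theta\prod_j\bar F_j]$. There are three cases.

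- If no factor is centered, both sides vanish.
- If exactly one factor is centered, the other averages are $\mathcal P$-measurable and converge to constants. The claim follows from the definition of $u$ and the bound on $U_{y_1}$.
- If two or more factors are centered, the right side vanishes. The left side is $O(n^{1/2}n^{-2/3})$ by (B.3).

The type is a continuous function of $m$ on the set where $\rho_n$ is supported. Hence (B.4) also holds for distinct uniform vertices of a given type $t$, with $\mathsf Q_t$ in place of $\mathsf Q$.

*Step 5: The cavity equation.* Let $v$ be a uniform vertex of type $t$, with neighbors $y_1,\dots,y_D$ and marks $W_1,\dots,W_D$. Delete its edges, and indicate quantities in the resulting *cavity system* by a superscript minus.

If we forget $v$, the law of the cavity system has a density relative to the original law. This density is the number of isolated vertices of type $t$ divided by its mean. It is bounded and tends to one in probability, so Steps 2–4 apply to the cavity system with the same limits. Given that system, $v$ is uniform among the isolated vertices of type $t$, and its neighbors are selected by independent Bernoulli trials.

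Define the *limit star* of type $t$ as follows. Independently draw

- a degree $D\sim\text{Poisson}(c\lambda_t)$,
- a pin indicator $\iota\sim\text{Bernoulli}(\epsilon')$,
- a root effect $\sigma_0\sim\pi_t$,
- pairs $\xi_j=(m_j,\sigma_j)\sim\mathsf Q_{3-t}$.

Then draw each $W_j$ from $\psi$ given $\sigma_0$ and $\sigma_j$. Let $\mathcal O$ be generated by $D$, $\iota$, the pairs $(W_j,m_j)$, and $\sigma_0$ when $\iota=1$. The *finite star* consists of the corresponding quantities at $v$, with $\xi_{y_j}^-$ in place of $\xi_j$.

Let $\mathcal C$ be the class of bounded functions of a star that vanish for large $D$ and are continuous in $(\sigma_0,\xi_1,\dots,\xi_D)$. Write $A_n\rightsquigarrow A$ if, for each $\eta>0$, some $F\in\mathcal C$ is within $\eta$ of $A$ in $L^2$ on the limit star and eventually within $\eta$ of $A_n$ on the finite star. Then
$$
A_n\rightsquigarrow A\quad\text{implies}\quad\langle A_n\rangle\rightsquigarrow E[A|\mathcal O]. \tag{B.5}
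$$

To prove this, take $F\in\mathcal C$ and condition on $D$ and $\iota=0$. Bayes' formula shows that $E|\langle F\rangle|$ is the expectation of
$$
\int\Big|\iint F\,\Psi(w|\sigma_0,b)\,\pi_t(d\sigma_0)\,\mu(db)\Big|\,\nu^D(dw).
$$
Here $\Psi$ is the density of the $D$ marks and $\mu$ is the cavity posterior of $\sigma_y$. By Scheffé's lemma, this expression is continuous in $(\mu,m_1,\dots,m_D)$. When $\iota=1$, the $\pi_t$ integral moves outside the absolute value, and continuity still holds. Step 3 thus gives $E|\langle F\rangle|\to E|E[F|\mathcal O]|$. Apply this to $F-F'$, where $F'\in\mathcal C$ is an $\mathcal O$-measurable approximation of $E[F|\mathcal O]$ with the same bound as $F$. This proves (B.5).

In particular, if $m_0$ is the law of $\sigma_0$ given $\mathcal O$, then $m_v(f)\rightsquigarrow m_0(f)$ and $\xi_0=(m_0,\sigma_0)\sim\mathsf Q_t$.

Call $\chi$ *stable* if $\chi-\chi^-\to0$ in probability. Let $s_{0j}$ be $s_0$ evaluated on edge $j$ of a star, and put
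$$
\Sigma=s_t(\sigma_0)+\sum_js_{0j},\qquad H=\zeta\Sigma+\sum_ju(\xi_j).
$$
Suppose that $A_n$ is a function of $(\mathcal P,v,\sigma_v,\sigma_y)$ with $|A_n|\le C(1+D)$, $\langle A_n\rangle=0$ and $A_n\rightsquigarrow A$. For stable $\chi$, we claim that
$$
E[\Theta A_n]\to E[AH]. \tag{B.6}
$$

Indeed, the variable $S^\circ=S-\Sigma/\sqrt n$ does not involve $v$. Conditional independence gives
$$
E[e^{\mathrm ixS^\circ}|\mathcal P,\sigma_v,\sigma_y]=\kappa_n^{-1}\{\langle e^{\mathrm ixS}\rangle^-+n^{-1/2}U_y^-\},
$$
where $\kappa_n=E[e^{\mathrm ixs_t(\sigma_v)/\sqrt n}|\mathcal P^-]=1+O(n^{-1/2})$. The first term is $\mathcal P$-measurable, so it is orthogonal to $\chi A_n$. Expanding $e^{\mathrm ix\Sigma/\sqrt n}$ and using (A.0), we obtain
$$
E[\Theta A_n]=E\big[\chi A_n\{U_y^-+\mathrm ix\Sigma\langle e^{\mathrm ixS}\rangle^-\}\big]+o(1).
$$
The expression in braces is bounded in $L^2$. We may therefore replace $A_n$ by an approximating $F\in\mathcal C$, and then $\chi$ by $\chi^-$.

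Now average over the marks and the choice of $v$, given the cavity system. The empirical law of $(\iota,\sigma_v)$ among isolated vertices converges to $\text{Bernoulli}(\epsilon')\otimes\pi_t$. The averages of $F$ and $F\Sigma$ therefore converge uniformly, in probability, to continuous functions of $(\xi_{y_j}^-)_j$. Applying (B.4) to the first term and Step 3 to the second proves (B.6). The same conditional expectation formula shows that $\langle e^{\mathrm ixS}\rangle$ is stable.

Taking $A_n=F(\xi_v)$ with $F$ centered in (B.6) gives, for both types,
$$
u(\xi_0)=E\big[H-E[H|\mathcal O]\,\big|\,\xi_0\big]. \tag{B.7}
$$
This linear equation in $(\zeta,u)$ does not depend on $\chi$ or $x$.

*Step 6: Reciprocity.* Let $[A,B]_t=E\operatorname{Cov}(A,B|\mathcal O)$ on the limit star of type $t$, with covariance taken to be bilinear.

Define the *limit edge* by independent $\xi\sim\mathsf Q_1$ and $\xi'\sim\mathsf Q_2$, together with a mark $W$ drawn given their effects. On it, put
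$$
[A,B]_e=E\operatorname{Cov}(A,B|m,m',W),\qquad H_e=\zeta s_0+u(\xi)+u(\xi').
$$
If $(\zeta,u)$ solves (B.7) and $F_j=F(\sigma_0,W_j,\xi_j)$ is square-integrable, then
$$
\lambda_t^{-1}\Big[\sum_jF_j,H\Big]_t=c\,[F,H_e]_e. \tag{B.8}
$$

To see this, attach one extra edge $(W,\xi')$ to a limit star. Because $D$ is Poisson, the left side equals
$$
cE[\tilde F\{H+\zeta s_0+u(\xi')\}],\qquad\tilde F=F-E[F|\mathcal O,W,m'].
$$
By Bayes' formula, $\tilde F$ is a function of $(\xi_0,W,\xi')$, and this triple is a limit edge. We may subtract $E[H|\mathcal O]$ from $H$. The extra edge is independent of the star given $\xi_0$, so (B.7) lets us replace the difference by $u(\xi_0)$. This proves (B.8).

Assign half of each edge term of $S$ to each endpoint. Then (B.6) and (B.8) give
$$
E[\chi e^{\mathrm ixS}R]\to\mathcal V(\zeta,u):=\sum_t\lambda_t^{-1}[s_t,H]_t+c\,[s_0,H_e]_e .
$$
If $(\zeta',u')$ is another solution of (B.7), then (B.8) also gives
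$$
\zeta'\,\mathcal V(\zeta,u)=\sum_t\lambda_t^{-1}[H',H]_t-c\,[H'_e,H_e]_e .
$$
The right side is symmetric in the two solutions. Hence
$$
\zeta'\,\mathcal V(\zeta,u)=\zeta\,\mathcal V(\zeta',u').
$$
The choice $\chi=1$, $x=1$ yields a solution with $\zeta'=\mathrm ie^{-J(s)/2}\ne0$. There is therefore one constant $V$ such that $\mathcal V(\zeta,u)=V\zeta$ for every solution.

*Step 7: Conclusion.* Put $K_x=\langle(R-\mathrm ixV)e^{\mathrm ixS}\rangle$. Since Steps 4–6 apply within any further subsequence, $E[\chi K_x]\to0$ for all stable $\chi$ and rational $x$.

The variable $\langle Se^{\mathrm ixS}\rangle$ is approximated by difference quotients of $\langle e^{\mathrm ixS}\rangle$, with error at most the step size times $\langle S^2\rangle$. Thus $K_x-K_x^-\to0$ in probability, and we may take $\chi=\bar K_x/(1+|K_x|)$. Since $K_x$ is bounded in $L^2$, this gives $E|K_x|\to0$. Equicontinuity extends the limit to all real $x$.

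The function $\varphi_n(x)=\langle e^{\mathrm ixR}\rangle$ satisfies $|\varphi_n'(x)+xV\varphi_n(x)|=|K_x|$. Integration gives $\varphi_n(x)\to e^{-x^2V/2}$ in $L^1$. Finally, $ER^4$ is bounded, so $V=\lim ER^2$. ∎

### B.2 Signals Can Replace Pins

A *channel* gives each vertex a signal $Y_v$, drawn independently of everything else from a law that depends only on $\sigma_v$. Let $\mathcal Y_{\gamma'}$ be $\mathcal F$ together with the signals on $Q_{\gamma'}$.

**Lemma 2.** *There are a finite set $\mathbb F_0\subset C(\mathcal S)$ and $\eta_0,\gamma_0>0$ with the following property. Call a channel adequate if each $f\in\mathbb F_0$ is uniformly within $\eta_0$ of $E[q(Y)|\sigma]$ for some bounded $q$. Let $\Phi$ be $e^{\mathrm iS(s)}$ or $\int e^{\mathrm iS(s\circ g)}dg$, with $s$ smooth. For an adequate channel, $0<\gamma'\le\gamma_0$ and small $\epsilon$,*
$$
\limsup_n\{\mathsf a(\Phi;\mathcal H_\epsilon)-\mathsf a(\Phi;\mathcal Y_{\gamma'})\}\le C\epsilon,
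$$
*where $C$ does not depend on $\epsilon$.*

*Proof. Step 1: Compactness.* Fix $D$ and $\eta>0$. Let column effects $b=(b_1,\dots,b_D)$ have any joint law $\mu$, and let $a\sim\pi_1$ be independent of them. Let $W$ be the $D$ marks and $Y$ the $D$ signals. We claim that, for suitable $\mathbb F_0$ and $\eta_0$, every adequate channel satisfies
$$
\|E[U|a,W]\|^2\le\eta\|U\|^2+C\|E[U|Y]\|^2\quad\text{for all }U\in L^2(\mu), \tag{B.9}
$$
with $C$ independent of $\mu$.

Put $\Psi(b)=\prod_j\psi(w_j|a,b_j)$. The left side of (B.9) is
$$
\int\frac{|\mu(U\Psi)|^2}{\mu(\Psi)}\,\pi_1(da)\,\nu^D(dw).
$$
Let $(F_l)$ be a dense sequence in $C(\mathcal S_2^D)$ consisting of finite sums of product functions. Let $E_k$ be the set of $(a,w)$ such that $\min_b\Psi\ge1/k$ and, for some $l\le k$, $|\Psi-F_l|^2\le\eta\Psi^2/8$ everywhere. These sets increase to the whole space. By Dini's theorem, some $k$ has $\sup_b\int_{E_k^c}\Psi\le\eta/4$.

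By Cauchy–Schwarz, the integral over $E_k^c$ is at most $\eta\|U\|^2/4$. The integral over $E_k$ is at most
$$
\eta\|U\|^2/4+2k\max_{l\le k}|\mu(UF_l)|^2 .
$$
Let $\mathbb F_0$ contain the factors of $F_1,\dots,F_k$, and take $\eta_0\le1$. Replacing each factor by a conditional mean of a function of the signal gives
$$
|\mu(UF_l)|\le C_k\eta_0\|U\|+C\|E[U|Y]\|,
$$
where $C_k$ does not depend on the channel. A small $\eta_0$ proves (B.9). The same argument applies with the types interchanged.

*Step 2: The gain from one pin.* Put signals on $Q=Q_\tau$, with $\tau$ uniform on $[0,\gamma']$. Pin a list whose length equals $l\ge0$ with probability $(1-\varrho)\varrho^l$, where $\varrho=1-1/(\epsilon\bar n)$. Let $\mathcal K$ be the resulting information.

Let $\Delta_D$ be the increase of $\mathsf a(\Phi;\mathcal K)$ when $D$ further i.i.d. uniform vertices are pinned. Let $\Delta'_D$ be the increase when their signals are revealed instead. For large $n$,
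$$
\Delta_D\le D2^D\Delta_1,\qquad\Delta'_D\le D/(\gamma'\bar n). \tag{B.10}
$$
The first bound follows by shifting the geometric weights. The second follows by telescoping, since $Q$ is uniform given its size and $P(|Q|=k)\le1/(\gamma'\bar n)$.

Fix a vertex $v$ with neighbors $y$ and marks $W$. Let $\Phi^-$ and $\mathcal K^-$ omit all terms and observations that involve $v$, and put
$$
U=E[\Phi^-|\mathcal K^-,\sigma_y]-E[\Phi^-|\mathcal K^-].
$$
We have $\|\Phi-\Phi^-\|^2\le C/n$ and $\mathcal K^-\subset\mathcal K$. The gain from pinning $v$ is therefore at most
$$
C/n+2\|E[U|\mathcal K^-,\sigma_v,W]\|^2. \tag{B.11}
$$

The event that $v$ is isolated is independent of the system without $v$, and its probability is bounded below. Restricting the gains $\Delta_D$ and $\Delta'_D$ to this event and using (A.0), we get
$$
E[|U|^2;\deg v=D]\le C_0\frac{d^D}{D!}(\Delta_D+C/n),
$$
$$
E[|E[U|\mathcal K^-,Y_y]|^2;\deg v=D]\le C_0\frac{d^D}{D!}(\Delta'_D+C/n).
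$$
The constant $C_0$ depends only on $d$.

For $D\le D_0$, apply (B.9) conditionally on $\mathcal K^-$ on the event $y\cap Q=\emptyset$. To handle the complement, note that adding signals on $y$ can only decrease the mean of $|U|^2$ given the design. The complement thus contributes at most $\{(1-\gamma')^{-D}-1\}E[|U|^2;\deg v=D]$. For small $\gamma_0$, the factor in braces is at most $\eta$. For $D>D_0$, use Jensen's inequality.

Averaging (B.11) over $v$ and using (B.10) now gives
$$
\Delta_1\le\frac Cn+2C_0\Delta_1\Big\{2\eta\sum_{D\le D_0}\frac{D(2d)^D}{D!}+\sum_{D>D_0}\frac{D(2d)^D}{D!}\Big\}.
$$
Choose $D_0$ and $\eta$ so that the coefficient of $\Delta_1$ on the right is at most $1/2$. These choices determine $\mathbb F_0$, $\eta_0$ and $\gamma_0$. They give $\Delta_1\le C/n$, with $C$ independent of $\epsilon$.

Given the signals, the gain from the first $2\epsilon\bar n$ list entries is at most $\varrho^{-2\epsilon\bar n}\Delta_1/(1-\varrho)\le C\epsilon$. These entries contain $Q_\epsilon$ with probability tending to one, and $Q\subset Q_{\gamma'}$. The lemma follows. ∎

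### B.3 The Supplement Produces Signals

Consider distinct vertices of known types with effects $x=(x_1,\dots,x_j)$. A *$k$-table* for $x$ adds $k$ fresh rows and $k$ fresh columns with independent effects, and records every cell that has at least one fresh index. A *table mean* is a function $x\mapsto E[q(k\text{-table})|x]$ with $q$ bounded.

**Lemma 3.** *The group $\mathbb G$ is compact. Table means are uniformly dense among the continuous functions on $\mathcal S^j$ that are invariant under the diagonal action of $\mathbb G$.*

*Proof.* Let $t_l$, with $|t_l|\le1$, be a measure-determining sequence of continuous functions of a mark. Put $k_l(a,b)=E[t_l(W)|a,b]$ and
$$
\mathsf d(a,a')^2=\sum_l2^{-l}\int\Big[\int\{k_l(a,b)-k_l(a',b)\}k_l(a'',b)\,\pi_2(db)\Big]^2\pi_1(da'').
$$
If $\mathsf d(a,a')=0$, the inner integral vanishes for all $a''$ by continuity. Taking $a''=a$ and $a''=a'$ gives $k_l(a,\cdot)=k_l(a',\cdot)$ for all $l$, so $a=a'$. Thus $\mathsf d$ is a continuous metric, and it induces the topology of the compact space $\mathcal S_1$. Define it likewise on $\mathcal S_2$. The symmetries form a closed group of $\mathsf d$-isometries, so $\mathbb G$ is compact.

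Table means are continuous and invariant. They form an algebra, because disjoint sets of fresh vertices give conditionally independent tables. By Stone–Weierstrass, it remains to show that they separate orbits.

Suppose that all table means agree at $x$ and $x'$. Couple two infinite tables, one for $x$ and one for $x'$, so that their cells are equal. By the law of large numbers, the cells determine the $\mathsf d$-distance between the effects of any two rows or any two columns. The correspondence between the two families of effects is therefore an isometry between dense sets. It extends to a pair $g$ of surjective isometries with $gx=x'$.

In both tables, the empirical law of the triples (row effect, column effect, mark) converges to $\pi_1\otimes\pi_2\otimes\psi$. Hence $g$ preserves this law, and $g\in\mathbb G$. ∎

Call a function $F$ *simulable* if
$$
F(x)=\sum_kE[q_k(k\text{-table})|x],\qquad\sum_kk^r\|q_k\|_\infty<\infty\ \text{ for every }r .
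$$
The *mass* of the representation is $\sum_k\|q_k\|_\infty$. Let $\pi=(\pi_1+\pi_2)/2$.

Products of simulable functions are simulable, by using disjoint fresh vertices. Under this operation, masses multiply and table sizes add. Integrating one argument against $\pi$ uses one more fresh vertex and does not increase the mass.

**Lemma 4.** *Given a finite set $\mathbb F_0\subset C(\mathcal S)$ and $\eta_0>0$, there is a finite-dimensional invariant subspace $\mathbb V\subset C(\mathcal S)$ that approximates each member of $\mathbb F_0$ uniformly within $\eta_0$ and whose projection kernel in $L^2(\pi)$ is simulable.*

*Proof.* We first show that any table mean $F$ is simulable with mass at most $C_*\|F\|_\infty$, where $C_*$ is an absolute constant.

Write $F=Eq$ with $|q|\le C_1$, and suppose that $\eta=\|F\|_\infty>0$. Fix a smooth compactly supported $h$ with $h(z)=z$ on $[-1,1]$. Fourier inversion gives
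$$
F=\eta\int\hat h(\omega)e^{\mathrm i\omega F/\eta}d\omega .
$$
Let $L$ be Poisson with mean $\tau=1+(\omega C_1/\eta)^2$, and let $q^{(1)},q^{(2)},\dots$ be copies of $q$ from disjoint tables. The product
$$
\prod_{l\le L}\{1+\mathrm i\omega q^{(l)}/(\eta\tau)\}
$$
has mean $e^{\mathrm i\omega F/\eta}$. Its modulus is at most $(1+1/\tau)^{L/2}$, and this bound has expectation at most $e^{1/2}$. Integrate over $\omega$, group the terms by $L$, and take real parts. The resulting mass is at most $e^{1/2}\eta\int|\hat h|$. All moments of the table size are finite because $\hat h$ decays rapidly.

By the Peter–Weyl theorem, some finite-dimensional invariant subspace approximates $\mathbb F_0$ within $\eta_0/2$. Let $\Pi$ be its projection kernel. By Lemma 3, there is a symmetric table mean $A$ arbitrarily close to $\Pi$. In the rest of this proof, products of kernels denote operator composition.

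The kernel $A_1=A-A^2$ is a table mean with arbitrarily small supremum norm. By the first part, we may suppose that it is simulable with mass at most some $\mathsf m<1/4$. Put
$$
\Pi'=A+(A-\tfrac12)\sum_{j\ge1}\binom{2j}jA_1^j=\tfrac12+(A-\tfrac12)(1-4A_1)^{-1/2}.
$$
The representation of $A_1^j$ satisfies $\sum_kk^r\|q_k\|_\infty\le C_rj^r\mathsf m^j$. Hence $\Pi'$ is a continuous, symmetric, invariant and simulable kernel.

Since $(2A-1)^2=1-4A_1$, the operator $\Pi'$ is a projection. It is compact, so it has finite rank. Finally, $\|\Pi'-\Pi\|_\infty\to0$ as $A\to\Pi$. For $A$ close enough to $\Pi$, the range of $\Pi'$ is the required $\mathbb V$. ∎

**Lemma 5.** *Let $\bar\Phi'$ be as in Step 3 of Appendix A.1. For each small $\gamma$ and each $\eta>0$, there are an adequate channel and $\gamma'\in(0,\gamma_0]$ such that*
$$
\liminf_n\{\mathsf a(\bar\Phi';\mathcal D_\gamma)-\mathsf a(\bar\Phi';\mathcal Y_{\gamma'})\}\ge-\eta .
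$$

*Proof.* Apply Lemma 4 to the $\mathbb F_0$ and $\eta_0$ of Lemma 2. Let $\phi=(\phi_1,\dots,\phi_r)^T$ be an orthonormal basis of $\mathbb V$. Then $\phi(g\sigma)=O_g\phi(\sigma)$ for orthogonal matrices $O_g$, and $\phi(\sigma)^T\phi(\sigma')$ is simulable.

Consider the channel that reports a uniform index $l\le r$ and a $\pm1$ coin with mean $\delta\phi_l(\sigma)$. It is adequate for every small $\delta>0$. We shall reproduce it up to a symmetry.

Up to an event of vanishing probability, we may treat the reserve as an unlimited supply of independent vertices. Let $B$ be the $r\times2k_0$ matrix whose columns $B_l$ are the values of $\phi$ at the first $k_0$ anchor rows and columns. For large $k_0$, with arbitrarily high probability $B$ lies in a fixed compact invariant set $\mathcal B$ of matrices of rank $r$. We work on this event.

A block of size $K\ge k_0$ contains a $K$-table for its target and these anchors. In the representation of a simulable function, merge the terms with $k<k_0$ into the term $k=k_0$. The statistic that equals $q_k/P(K=k)$ when $K=k$ is then bounded and unbiased for that function. Statistics from different blocks are independent given the effects of the targets and anchors.

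*Estimating $B$ up to symmetry.* For a table mean $F$, the function
$$
B\mapsto\int F(\tau_1,\dots,\tau_j)\prod_{i\le j}\phi(\tau_i)^TB_{l_i}\;\pi^j(d\tau)
$$
is simulable. As $F$ ranges over all invariant continuous functions, the tensors $\int F\bigotimes_i\phi(\tau_i)\,d\pi^j$ exhaust the invariant tensors of order $j$. That space is finite-dimensional, so by Lemma 3 table means already exhaust it. Every invariant polynomial in $B$ is therefore simulable.

The compact Lie group $\{O_g\}$ acts freely on matrices of rank $r$, so the quotient is a smooth manifold. Embed it in a Euclidean space, lift the embedding to matrices, and cut it off by an invariant function outside a neighborhood of $\mathcal B$. Approximate the result in $C^1$ on a large ball by a polynomial map, and average over the group. This gives an invariant polynomial map $\mathsf q$ such that
$$
\min_g|B'-O_gB|\le C|\mathsf q(B')-\mathsf q(B)|\quad\text{for all }B,B'\in\mathcal B .
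$$

Estimate $\mathsf q(B)$ by an average over $\lfloor\gamma n/4\rfloor$ blocks with targets outside $Q_{\gamma/2}$, ignoring the cells of those targets. A minimum distance estimator $\hat B\in\mathcal B$ then satisfies
$$
e:=|\hat B-O_gB|=O_P(n^{-1/2})
$$
for a measurably chosen random $g$. Both $\hat B$ and $g$ depend only on the anchors and these pilot tables.

*Producing the signals.* Let $\gamma'\le\min\{\gamma/2,\gamma_0\}$. For a target $v\in Q_{\gamma'}$, its block gives a bounded unbiased estimator of $B^T\phi(\sigma_v)$. Multiply it by $(\hat B\hat B^T)^{-1}\hat B$. The result is bounded and has mean $\phi(g\sigma_v)+O(e)$. For small $\delta$, it can be converted into a signal of the form above, with coin mean
$$
\delta\phi_l(g\sigma_v)+O(e)\in[-1/2,1/2].
$$

Condition on the anchors and the pilot tables. Removing the errors $O(e)$ changes the joint law by at most $Ce\sqrt{\gamma'n}$ in total variation, by the Hellinger bound for product measures. Without the errors, the signals are exact signals of $g\sigma$. Both the model and $\bar\Phi'$ are invariant, so their joint law with $(\mathcal F,\bar\Phi')$ equals that of exact signals of $\sigma$. Signals on the reserve are irrelevant to $\bar\Phi'$.

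The best predictor of $\bar\Phi'$ from $\mathcal Y_{\gamma'}$ is bounded by one. Applying it to the constructed signals increases its mean squared error by at most a constant times the total variation error. Choosing $k_0$ large and then $\gamma'$ small proves the lemma. ∎

## C Proofs for the Applications

### C.1 Proof of Corollary 2

Averaging a score over $\mathbb G$ preserves $\dot\mu$ and does not increase $I$. The supremum defining $V^*$ may therefore be restricted to smooth invariant scores. For such a score and $\gamma_n\to0$ slowly, Theorem 1 gives a Gaussian shift with information $I(s)$. An estimator based on $\mathcal F$ is also based on $\mathcal D_{\gamma_n}$. The convolution theorem (van der Vaart, 1998, Chapters 8 and 9) bounds its limit variance below by $\dot\mu(s)^2/I(s)$.

The first displayed inequality follows from $I\le J$ by maximizing $\dot\mu(s)^2/J(s)$.

For the second, let $D_i$ be the degree of row $i$, and put
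$$
U_\theta=\frac1{c\sqrt n}\sum_{i,j}Z_{ij}\{1-\theta(D_i-1-c\lambda_1)\}\{f(W_{ij})-\mu\}.
$$
This variable is $\mathcal F$-measurable, and $E[U_\theta S(s)]\to\dot\mu(s)$. By Cauchy–Schwarz, $V^*\le v(\theta):=\lim EU_\theta^2$. We have $v(0)=\Gamma_A+\operatorname{Var}(f)/c$.

Decompose $f-\mu$ into its row projection, column projection and residual. Given $Z_{ij}=1$, the variable $D_i-1-c\lambda_1$ is asymptotically centered and is independent of the degree of column $j$. Only the row projection therefore contributes to $v'(0)$. For $D\sim\text{Poisson}(z)$, we have $E[D^2(D-1-z)]=z^2$. Hence
$$
v'(0)=-2\lambda_1\operatorname{Var}(E[f|\alpha_1]).
$$
This calculation and its counterpart for columns give strict inequality when $\Gamma_A>0$. ∎

### C.2 Proof of Proposition 1

Invariance gives $I(s^h)=\kappa|h|^2$. The right side of (2.1) is then the likelihood ratio of the norm of the stated normal vector. If $c^2\lambda_1\lambda_2\le1$, Corollary 1 with $g=-\mathrm{Id}$ gives $\kappa=0$.

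Now let $c$ be large, and split the sampled cells into two halves by fair coins. Let $(\hat a,\hat b)$ maximize $\sum W_{ij}a_ib_j$ over sign vectors, where the sum runs over the first half. Given the effects, this sum has mean
$$
\frac{cn}2\Big(N^{-1}\sum_ia_i\alpha_i\Big)^T\Big(M^{-1}\sum_jb_j\beta_j\Big).
$$
By Bernstein's inequality and a union bound, all deviations from the mean are at most $C\sqrt c\,n$ with probability tending to one. The signs of the first coordinates of the effects give a mean of order $cn$. For large $c$, the norm of $q=M^{-1}\sum_j\hat b_j\beta_j$ is therefore bounded away from zero with probability tending to one.

Put $S=n^{-1/2}\sum_i\alpha_i$, and let $U=n^{-1/2}\sum W_{ij}\hat b_j$, summed over the second half. Then $\|U\|\le C$. Conditioning on the effects and the first half gives
$$
E[U\,q^TS]=\frac{c\lambda_1}2E[(q^TS)^2]+o(1).
$$

The pinned columns in $\mathcal H_\gamma$ estimate $q$ consistently. Suppose that $\kappa=0$. Then $E[S|\mathcal H_\gamma]$ tends to zero in $L^2$ in the iterated limit, so the left side is $\approx0$. By (A.2), the conditional law of $S$ tends to a fixed nonsingular normal law, so the right side is bounded away from zero. This contradiction proves $\kappa>0$. ∎
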